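# A critical false discovery rate for pre-test estimators dominating the least-squares method

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-test estimator reports zero for the regression coefficients that it finds insignificant. We ask whether such an estimator can dominate least squares (LS) in mean-squared error (MSE) while its non-zero coefficients carry a valid error guarantee. We work in the linear Gaussian model with known noise covariance, with each coefficient measured in units of its standard error.

Controlling the type I error of even one coefficient, at any level below one, rules out domination. For the false discovery rate (FDR) there is instead a universal critical level $q^*$. It is given by a scalar variational problem and satisfies $0.104<q^*\le 0.15$. For every $q>q^*$ and every design of large enough effective dimension, we construct an estimator that strictly dominates LS and has FDR at most $q$ for all parameter values. The estimator may be randomized, but need not be when $q>0.15$. For $q<q^*$, no such estimator exists in orthogonal designs of large dimension. At the 5% level, none exists in an orthogonal design of any dimension.

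*Keywords:* Pre-test estimators; Dominating estimators; False discovery rate; Effective dimension; Compound decision theory

## 1. Introduction

A regression analysis is usually expected to estimate a coefficient vector $\boldsymbol\beta$ and to say which coefficients differ from zero. The pre-test approach does both, by replacing insignificant coefficients with zero (Bancroft, 1944; Judge and Bock, 1978). Its well-known drawback is that its mean-squared error (MSE) exceeds that of least squares (LS) for some $\boldsymbol\beta$ (Sclove et al., 1972). Shrinkage estimators dominate LS, meaning that their MSE is never larger and is sometimes smaller (James and Stein, 1961; Bock, 1975). They do not, however, test the coefficients.

Eldar and Chernoi (2008) asked for an estimator that rests on a preliminary test and still dominates LS. They found one, for effective dimension at least 4, when the hypothesis tested is $\boldsymbol\beta=\mathbf 0$. It keeps all the coefficients or none. In the orthogonal model, Zhou and Hwang (2005) and Maruyama (2014) gave dominating estimators that set individual coefficients to zero. These offer no useful error guarantee, since a single very large coefficient drives their thresholds to zero.

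Conversely, Abramovich et al. (2006) studied thresholding by the false discovery rate (FDR) procedure of Benjamini and Hochberg (1995). For suitable levels it is asymptotically minimax over sparse classes, but it does not dominate LS.

We determine the FDR levels at which testing and domination can be combined in all designs of large effective dimension. Throughout, the noise covariance is known and the coefficients are standardized. The answer is governed by one constant $q^*\in(0.104,\,0.15]$.

- Above $q^*$, a possibly randomized estimator has both properties, exactly and for all $\boldsymbol\beta$, once the effective dimension exceeds a bound that depends only on the level. No sparsity is assumed.
- Below $q^*$, FDR control inflates the worst-case MSE by a constant factor in large orthogonal designs.

Thus in a large orthogonal design an FDR of 20% is compatible with dominating LS, and an FDR of 10% is not. The upper bound on $q^*$ uses a feature of the Eldar–Chernoi estimator: at its threshold it jumps from zero to one half of LS.

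The reduction to a scalar problem follows compound decision theory (Robbins, 1951) and its use in multiple testing (Genovese and Wasserman, 2002; Sun and Cai, 2007). Adapting to the proportion of true nulls is familiar from Storey (2002), and the role of randomization under an FDR constraint from Nie and Wu (2023). A related scalar trade-off, between maximum risk and risk at zero, was studied by Bickel (1983).

Section 2 describes the problem and Section 3 defines $q^*$. Section 4 proves domination above $q^*$, and Section 5 proves the converse. The numerical inequalities are established in the appendices.

Vectors and matrices are written in boldface, and $\sigma_{\max}$ denotes the largest eigenvalue. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $\alpha(t)=2\bar\Phi(t)$. The point mass at $\theta$ is $\Delta_\theta$, and $1\{\cdot\}$ is an indicator.

## 2. Pre-test estimators and false discoveries

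Consider the model $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf e$, where $\boldsymbol\beta\in\mathbb R^m$, $\mathbf X$ has full column rank, and $\mathbf e\sim\mathcal N(\mathbf 0,\mathbf C)$ with $\mathbf C$ known and positive definite. The LS estimate is

$$\mathbf v=\boldsymbol\beta+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf Q),\qquad \mathbf Q=(\mathbf X'\mathbf C^{-1}\mathbf X)^{-1}.$$

We assume that the columns of $\mathbf X$ are scaled so that

$$Q_{ii}=1,\qquad 1\le i\le m. \tag{1}$$

For an unscaled design, this amounts to using the loss $\sum_i(\hat\beta_i-\beta_i)^2/Q_{ii}$. Under (1), the MSE of LS is $m$ and the effective dimension is

$$d=\frac{\operatorname{tr}\mathbf Q}{\sigma_{\max}(\mathbf Q)}=\frac m{\sigma_{\max}(\mathbf Q)}.$$

Estimators are allowed to use auxiliary randomization. By sufficiency, they may then be taken to depend on the data through $\mathbf v$. We regard each non-zero $\hat\beta_i$ as a discovery, and set

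$$\mathrm{MSE}(\boldsymbol\beta)=E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2,\qquad 
\mathrm{FDR}(\boldsymbol\beta)=E\,\frac{\#\{i:\hat\beta_i\ne0,\ \beta_i=0\}}{\max(1,\#\{i:\hat\beta_i\ne0\})}.$$

The ratio inside the last expectation is the false discovery proportion (FDP).

We first note that control of individual errors is too much to ask. The observation is in the spirit of Leeb and Pötscher (2008).

**Proposition 1.** *Suppose that for some $c>0$ we have $P_{\boldsymbol\beta}(\hat\beta_1=0)\ge c$ whenever $\beta_1=0$. Then $\mathrm{MSE}(\boldsymbol\beta)>m$ for some $\boldsymbol\beta$.*

**Proof.** Under the prior $\mathcal N(\mathbf 0,\tau^2\mathbf Q)$, the posterior mean is $\tau^2\mathbf v/(1+\tau^2)$. The average MSE is therefore at least

$$m-\frac m{1+\tau^2}+\frac{\tau^4}{(1+\tau^2)^2}E\big[v_1^2\,1\{\hat\beta_1=0\}\big]. \tag{2}$$

Conditioning the prior on $\beta_1=0$ changes the law of $v_1$ from $\mathcal N(0,1+\tau^2)$ to $\mathcal N(0,1)$. Under both priors, $\mathbf v-v_1(Q_{i1})_{i}$ is independent of $v_1$ and has the same law. Hence the marginal density of $\mathbf v$ is at least $(1+\tau^2)^{-1/2}$ times the conditioned one.

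Under the conditioned prior, $\{\hat\beta_1=0\}$ has probability at least $c$. So the expectation in (2) is at least $c'(1+\tau^2)^{-1/2}$, where $c'>0$ depends only on $c$. For large $\tau$, (2) exceeds $m$. □

Proposition 1 excludes individual tests and strong control of the familywise error rate, at every level below one. It also excludes the original Benjamini–Hochberg procedure, which discards every coefficient whose $p$-value exceeds the level. It does not exclude FDR control itself.

## 3. The critical level

Let $Y\sim\mathcal N(\theta,1)$. A *rule* is a measurable, locally bounded function $\delta$ such that, for some $\lambda\ge0$, $\delta(y)=y-\lambda\operatorname{sgn}y$ for all large $|y|$. Define

$$r_\delta(\theta)=E(\delta(Y)-\theta)^2,\qquad p_\delta(\theta)=P(\delta(Y)\neq0).$$

Both functions extend continuously to the one-point compactification $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$, with $r_\delta(\infty)=1+\lambda^2$ and $p_\delta(\infty)=1$. Moreover $\min p_\delta>0$.

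Let $\mathcal P$ be the weakly compact set of probability measures on $\overline{\mathbb R}$. For $G\in\mathcal P$, put

$$r(\delta,G)=\int r_\delta\,dG,\qquad \psi(\delta,G)=\frac{G\{0\}\,p_\delta(0)}{\int p_\delta\,dG}.$$

These approximate the loss per coordinate and the FDP when $\delta$ is applied to every $v_i$ and $G$ is the empirical distribution

$$G_{\boldsymbol\beta}=\frac1m\sum_i\Delta_{\beta_i}.$$

As functions of $G$, $r$ is continuous and $\psi$ is upper semicontinuous. For a finite mixture $\nu$ of rules, $r(\nu,G)$ and $\psi(\nu,G)$ denote the corresponding averages.

The *critical level* is

$$q^*=\sup_{G\ne\Delta_0}\ \sup_{\mu>0}\ \inf_\delta\ \big\{\psi(\delta,G)+\mu\,(r(\delta,G)-1)\big\}. \tag{3}$$

**Theorem 1.** $\;0.104<q^*\le0.15$.

For the upper bound we use the *half-jump rules*

$$\delta_t(y)=\Big(y-\frac t2\operatorname{sgn}y\Big)1\{|y|>t\},\qquad t>0.$$

Write $p_t(\theta)=P(|Y|>t)$. Integration by parts shows that, for this jump size, the risk takes the simple form

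$$r_{\delta_t}(\theta)-1=\frac{t^2}4p_t(\theta)+D_t(\theta),\qquad D_t(\theta)=\int_{-t}^t(\theta y-1)\varphi(y-\theta)\,dy, \tag{4}$$

with $D_t(\infty)=0$.

**Proposition 2.** *For all $t>0$ and $\theta\in\overline{\mathbb R}$ we have $D_t(\theta)<B(t)p_t(\theta)$, where*

$$B(t)=\frac3{17}\Big(\frac1{\alpha(t)}-1-\frac53t^2\Big).$$

**Proof.** See Appendix A.

**Lemma 1.** *Let $G\notin\{\Delta_0,\Delta_\infty\}$.*

1. *We have $\psi(\delta_t,G)\to0$ as $t\to\infty$, and $r(\delta_t,G)<1$ for all small $t$.*
2. *For some $t$, both $\psi(\delta_t,G)<0.15$ and $r(\delta_t,G)<1$.*
3. *If $q_1>q^*$, some finite mixture $\nu$ of rules has $\psi(\nu,G)<q_1$ and $r(\nu,G)<1$.*

**Proof.** For $\theta\ne0$, the ratio $p_t(\theta)/\alpha(t)$ exceeds one and tends to infinity with $t$. Fatou's lemma then gives $\psi(\delta_t,G)\to0$. As $t\to0$, $D_t(\theta)/t\to-2\varphi(\theta)$ boundedly. Together with (4), this proves part 1.

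For part 2, let $\pi_0=G\{0\}$. If $\pi_0\le0.15$, any small $t$ will do. Otherwise take the largest $t$ with $\psi(\delta_t,G)=0.15$. Writing $\alpha=\alpha(t)$, we then have $\int_{\theta\neq0}p_t\,dG=\frac{17}3\pi_0\alpha$. By (4) and Proposition 2,

$$r(\delta_t,G)-1<\pi_0\Big(\frac{t^2}4\alpha-1+\alpha\Big)+\frac{17}3\pi_0\alpha\Big(\frac{t^2}4+B(t)\Big)=0.$$

A slightly larger $t$ has both required properties.

Suppose part 3 fails. Then the convex hull of the points $(\psi(\delta,G),r(\delta,G))$ misses the open quadrant $(-\infty,q_1)\times(-\infty,1)$. So there are $\mu_1,\mu_2\ge0$, not both zero, such that

$$\mu_1(\psi(\delta,G)-q_1)+\mu_2(r(\delta,G)-1)\ge0\quad\text{for every rule }\delta.$$

By part 1, both multipliers are positive. Then (3) gives $q^*\ge q_1$, a contradiction. □

**Proof of Theorem 1.** For $G=\Delta_\infty$, the rule $\delta(y)=y$ makes the expression in (3) zero. For the other $G$, part 2 of Lemma 1 bounds the infimum by $0.15$. The lower bound is proved in Appendix B. □

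## 4. LS domination above the critical level

**Theorem 2.** *For every $q\in(q^*,1)$ there is a number $d_0(q)$ with the following property. In every model satisfying (1) with $d\ge d_0(q)$, there is a possibly randomized estimator such that*

$$\mathrm{FDR}(\boldsymbol\beta)\le q\quad\text{and}\quad\mathrm{MSE}(\boldsymbol\beta)<m\qquad\text{for all }\boldsymbol\beta\in\mathbb R^m.$$

*If $q>0.15$, the estimator can be taken to be non-randomized, and to select coefficients by comparing the $|v_i|$ with one data-dependent threshold.*

The idea is to estimate $G_{\boldsymbol\beta}$ and apply a rule supplied by Lemma 1. The two measures excluded from that lemma need separate treatment. Near $\Delta_0$ there are too few discoveries for the FDP to concentrate. Near $\Delta_\infty$ the gain over LS vanishes, so even a rare wrong choice must be paid for.

The effective dimension enters mainly through a standard variance bound.

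**Lemma 2.** *If $Eh_i^2(z_i)\le K$ for all $i$, then $\operatorname{Var}\big(m^{-1}\sum_ih_i(z_i)\big)\le K/d$.*

**Proof.** Let $\mathbf a_n$ be the vector of $n$th orthonormal Hermite coefficients of the $h_i$. By Mehler's formula,

$$\operatorname{Var}\sum_i h_i(z_i)=\sum_{n\ge1}\mathbf a_n'\mathbf Q^{\circ n}\mathbf a_n,$$

where $\mathbf Q^{\circ n}$ is the entrywise power. The Schur product theorem and (1) give $\sigma_{\max}(\mathbf Q^{\circ n})\le\sigma_{\max}(\mathbf Q)$. The sum is therefore at most $\sigma_{\max}(\mathbf Q)\,mK$. □

**Proof of Theorem 2.** If $q>0.15$, let $q_1=0.15$ and use single half-jump rules in place of mixtures below. Otherwise fix $q_1\in(q^*,q)$. Put $\gamma=q_1/3$. All constants in the proof, including the generic constant $K$, depend only on $q$.

*Step 1: an estimate for sparse vectors.* For $\varepsilon\in(0,1)$ let

$$L=4\int_0^1\log^2\frac1{\varepsilon u^2}\,du.$$

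Fix $\varepsilon$ so small that $q_1+4\varepsilon\le q$ and $24\varepsilon(4+L)\le1/16$. Define $t_k$ by $\alpha(t_k)=\varepsilon(k/m)^2$. The value $T=t_m$ does not depend on $m$.

Let $N$ be the largest $k$ for which the $k$th largest $|v_i|$ is at least $t_k$, with $N=0$ if there is none. The estimate $\hat{\boldsymbol\beta}^{\rm S}$ keeps the $N$ entries of $\mathbf v$ of largest modulus and sets the rest to zero. This is a step-up procedure of the type studied by Blanchard and Roquain (2008).

If entry $i$ is kept, its $p$-value $u_i=\alpha(|v_i|)$ satisfies $u_i\le\varepsilon$ and $1/N\le m^{-1}\sqrt{\varepsilon/u_i}$. Null $p$-values are uniform. Hence, whatever the dependence,

$$\text{the FDR of }\hat{\boldsymbol\beta}^{\rm S}\text{ is at most }\int_0^\varepsilon\sqrt{\varepsilon/u}\,du=2\varepsilon. \tag{5}$$

A discarded entry of rank $k$ has modulus below $t_k$. Since $\alpha(t)\le e^{-t^2/2}$,

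$$\sum_i(\hat\beta^{\rm S}_i-v_i)^4\le\sum_kt_k^4\le Lm. \tag{6}$$

We associate with $\hat{\boldsymbol\beta}^{\rm S}$ the following open neighbourhood of $\Delta_0$:

$$U_0=\Big\{G:\ G\{|\theta|\ge\tfrac12\}+\int p_T\,dG<2\varepsilon\Big\}.$$

*Step 2: a finite list of rules.* Enumerate the bounded closed intervals with rational endpoints as $I_1=[-1,1],I_2,\dots$, and put

$$P_l(G)=\int_{\mathbb R}P_\theta(Y\in I_l)\,dG(\theta).$$

These functions are continuous. Together they determine $G$, because Gaussian convolution is injective. Thus $\|P(G)-P(G')\|_*$ metrizes $\mathcal P$, where $\|x\|_*=\sum_l2^{-l}|x_l|$.

The set $\mathcal K=\{G:P_1(G)\ge\gamma/2\}$ is compact and does not contain $\Delta_\infty$. By Lemma 1, it is covered by $U_0$ and finitely many open sets

$$U_j=\{G:\ \psi(\nu_j,G)<q_1,\ r(\nu_j,G)<1-a\},\qquad j\geq1,$$

for some $a\in(0,\frac12)$ and some finite mixtures $\nu_j$. Let $\mathcal L$ be the finite list of rules in these mixtures.

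Choose $0<\xi\le\min(\gamma/4,a/4,\varepsilon)$ so small that:

- every closed ball of radius $3\xi$ in the metric space $\mathcal K$ lies in one member of the cover;
- for $\delta\in\mathcal L$, changing the numerator and denominator of $\psi(\delta,G)$ by at most $\xi$ changes the ratio by at most $\varepsilon$.

Fix a finite $\xi$-net of $\mathcal K$. Let $\hat P_l$ be the fraction of the $v_i$ in $I_l$. Find a net point $\hat G$ that minimizes $\|\hat P-P(\hat G)\|_*$, and let $U_J$ be a member of the cover containing its $3\xi$-ball. Ties are broken in a fixed order. The triangle inequality gives

$$G_{\boldsymbol\beta}\in\mathcal K\ \text{ and }\ \|\hat P-P(G_{\boldsymbol\beta})\|_*\le\xi\quad\Longrightarrow\quad G_{\boldsymbol\beta}\in U_J. \tag{7}$$

*Step 3: an estimate for dense vectors.* We use a variant of the truncated shrinkage of Stein (1981). Let $s$ be the larger of $1$ and the $\lceil\gamma m\rceil$th smallest $|v_i|$. Thus $s=1$ exactly when $\hat P_1\ge\gamma$. With $\tau=\min(\gamma/2,a/4)$, set

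$$\hat{\boldsymbol\beta}^{\rm D}=\mathbf v+\mathbf g,\qquad g_i=-\frac{\tau}{s^2}\operatorname{sgn}(v_i)\min(|v_i|,s).$$

Almost surely, all entries of $\hat{\boldsymbol\beta}^{\rm D}$ are non-zero.

The map $\mathbf g$ is Lipschitz. At almost every point with $s=|v_l|>1$,

$$\partial_jg_i=-\frac{\tau}{s^{2}}\big(1\{i=j,\ |v_i|\le s\}+1\{j=l\}\,w_i\big),\qquad |w_i|\le2.$$

Where $s=1$, the same formula holds with $w_i=0$. Also,

$$\sum_i|Q_{il}|\le\sqrt{m(\mathbf Q^2)_{ll}}\le m/\sqrt d.$$

For $d\ge16/\gamma^2$ it follows that

$$\|\mathbf g\|^2+2\sum_{i,j}Q_{ij}\partial_jg_i\le\frac m{s^2}\Big(\tau^2-2\tau\Big(\gamma-\frac2{\sqrt d}\Big)\Big)\le-\frac{\tau^2m}{s^2}.$$

Write $\bar s=Es$. Stein's identity and Jensen's inequality give

$$E\|\hat{\boldsymbol\beta}^{\rm D}-\boldsymbol\beta\|^2\le m\,(1-\tau^2/\bar s^2). \tag{8}$$

The statistic $s$ is 1-Lipschitz in the maximum norm of $\mathbf v$, and the rows of $\mathbf Q^{1/2}$ have unit length. So $s$ is a 1-Lipschitz function of a standard normal vector. By Gaussian concentration,

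$$P(s=1)\le e^{-(\bar s-1)^2/2}. \tag{9}$$

*Step 4: the estimator.* Define

$$\hat{\boldsymbol\beta}=\begin{cases}\hat{\boldsymbol\beta}^{\rm D},&s>1,\\ \hat{\boldsymbol\beta}^{\rm S},&s=1,\ J=0,\\ (\delta(v_1),\dots,\delta(v_m))'\ \text{with }\delta\text{ drawn from }\nu_J,&s=1,\ J\ge1.\end{cases}$$

Let $\Lambda$ be $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2/m$, averaged over the draw of $\delta$. The FDP is averaged in the same way below.

Fix $\boldsymbol\beta$. Let $\Omega$ be the event that $\|\hat P-P(G_{\boldsymbol\beta})\|_*\le\xi$ and that the average over $i$ of each of the following is within $\xi$ of its mean:

$$z_i^2,\qquad z_i^4,\qquad 1\{|v_i|\ge T\},$$

$$(\delta(v_i)-\beta_i)^2,\qquad1\{\delta(v_i)\ne0\},\qquad1\{\delta(v_i)\ne0,\ \beta_i=0\}\qquad(\delta\in\mathcal L).$$

Since $\delta(y)-y$ is bounded, all these terms have second moments bounded uniformly in $\boldsymbol\beta$. Lemma 2 and Jensen's inequality also give $E\|\hat P-P(G_{\boldsymbol\beta})\|_*^2\le1/d$. By Lemma 2 and Chebyshev's inequality, $P(\Omega^c)\le K/d$.

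On $\Omega$ we have $|\hat P_1-P_1(G_{\boldsymbol\beta})|\le\gamma/2$. In particular, $s=1$ implies $G_{\boldsymbol\beta}\in\mathcal K$, and then $G_{\boldsymbol\beta}\in U_J$ by (7). There are three cases on $\Omega$.

- If $s>1$, then $0.68\,G_{\boldsymbol\beta}\{0\}\le P_1(G_{\boldsymbol\beta})\le3\gamma/2$. The FDP equals $G_{\boldsymbol\beta}\{0\}$, which is at most $q_1$.
- If $s=1$ and $J\ge1$, the FDP is at most $q_1+\varepsilon$, and $\Lambda\le1-a+\xi$.
- If $s=1$ and $J=0$, at most $3\varepsilon m$ indices have $|\beta_i|\ge\frac12$ or $|v_i|\ge T$. At every other index the error is below $\frac12$. By (6) and the Cauchy–Schwarz inequality, $\Lambda\le\frac14+\sqrt{3\varepsilon\cdot8(4+L)}\le\frac12$.

*Step 5: the two guarantees.* The first two cases and (5) give

$$\mathrm{FDR}(\boldsymbol\beta)\le q_1+3\varepsilon+K/d,$$

which is at most $q$ for large $d$.

Next, $|g_i|\le\tau$. On $\Omega\cap\{s=1\}$ we therefore have

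$$\frac1m\|\hat{\boldsymbol\beta}^{\rm D}-\boldsymbol\beta\|^2\ge\big(\sqrt{1-\xi}-\tau\big)^2\ge1-\xi-2\tau\ge1-a+\xi\ge\Lambda.$$

So $\hat{\boldsymbol\beta}$ can do worse than $\hat{\boldsymbol\beta}^{\rm D}$ only on $\Omega^c\cap\{s=1\}$.

In every case $\|\hat{\boldsymbol\beta}-\mathbf v\|^2\le Km$, and hence $E\Lambda^2\le K$. Using (8), (9) and Hölder's inequality,

$$\frac{\mathrm{MSE}(\boldsymbol\beta)}m\le1-\frac{\tau^2}{\bar s^2}+Kd^{-1/4}e^{-(\bar s-1)^2/8}.$$

The function $\bar s^2e^{-(\bar s-1)^2/8}$ is bounded. Once $d$ is large enough, the right-hand side is therefore below one for every $\boldsymbol\beta$. □

## 5. Failure of LS domination below the critical level

We now show that $q^*$ in Theorem 2 cannot be lowered, even for orthogonal designs.

**Theorem 3.** *Let $\mathbf Q=\mathbf I$ and $0<q<q^*$. There are $c>0$ and $m_0$, depending only on $q$, such that the following holds for $m\ge m_0$. Every estimator with $\mathrm{FDR}(\boldsymbol\beta)\le q$ for all $\boldsymbol\beta$ has $\mathrm{MSE}(\boldsymbol\beta)\ge(1+c)m$ for some $\boldsymbol\beta$.*

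**Proof.** By (3), there are $G\neq\Delta_0$, $\mu>0$ and $q_1>q$ such that

$$\psi(\delta,G)+\mu(r(\delta,G)-1)\ge q_1\quad\text{for every rule }\delta. \tag{10}$$

The rule $\delta(y)=y$ shows that $G\ne\Delta_\infty$. Put $\omega=G\{\infty\}$ and define

$$f(y)=\int_{\mathbb R}\varphi(y-\theta)\,dG,\qquad \ell(y)=\frac{G\{0\}\varphi(y)}{f(y)},\qquad\eta(y)=\frac{\int_{\mathbb R}\theta\varphi(y-\theta)\,dG}{f(y)}. \tag{11}$$

Thus $\ell$ is the posterior probability of zero and $\eta$ is the posterior mean. Let

$$r_0=\omega+\int\!\!\int_{\mathbb R}(\eta(y)-\theta)^2\varphi(y-\theta)\,dG\,dy.$$

For rules with $\lambda=0$ we have $r(\delta,G)=r_0+\int(\delta-\eta)^2f$. In particular, $\int(y-\eta)^2f\le1$.

Draw the $\beta_i$ independently from $G$. Mark those equal to $\infty$, replace them by independent $\mathcal N(0,\tau^2)$ variables, and reveal the marks. Put $x_i=v_i$ for unmarked indices. For marked ones put $x_i=\ast$, an isolated point at which we set $\ell=\eta=0$. The $x_i$ are independent with law $F=f\,dy+\omega\Delta_\ast$.

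Condition on the data, the marks and the randomization, and let $S=\{i:\hat\beta_i\ne0\}$. The expected FDP is then $\sum_{i\in S}\ell(x_i)/\max(1,|S|)$. The expected loss is at least the sum of the posterior variances plus $\sum_{i\notin S}\eta^2(x_i)$. Averaging and letting $\tau\to\infty$ gives

$$q+\mu\Big(\sup_{\boldsymbol\beta}\frac{\mathrm{MSE}(\boldsymbol\beta)}m-1\Big)\ge\mu(r_0-1)+EW_m, \tag{12}$$

where

$$W_m=\min_S\Big\{\frac{\sum_{i\in S}\ell(x_i)}{\max(1,|S|)}+\frac\mu m\sum_{i\notin S}\eta^2(x_i)\Big\}\ge0.$$

Almost surely the empirical law of the $x_i$ converges weakly to $F$. Fix such a realization and a subsequence attaining $\liminf W_m$. For the minimizing sets $S$, the measures $m^{-1}\sum_{i\in S}\Delta_{x_i}$ are tight. Along a further subsequence they converge to $\chi F$, for some function $0\le\chi\le1$.

The function $\ell$ is bounded and continuous, and $\eta^2$ is non-negative and continuous. With the convention $0/0=0$, we obtain

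$$\liminf W_m\ge\frac{\int\chi\ell\,dF}{\int\chi\,dF}+\mu\int(1-\chi)\eta^2f. \tag{13}$$

We now turn $\chi$ into a rule. By Lyapunov's convexity theorem, there is a set $A_T\subset[-T,T]$ with

$$\int_{A_T}h=\int_{-T}^T\chi h\qquad\text{for } h=f,\ \ell f,\ \eta^2f.$$

Let $\delta^T$ equal $\eta$ on $A_T$, zero on the rest of $[-T,T]$, and $y$ outside. As $T\to\infty$,

$$r(\delta^T,G)\to r_0+\int(1-\chi)\eta^2f.$$

If $\int\chi\,dF=0$ or $\eta\equiv0$, then $\psi(\delta^T,G)\to0$ by part 1 of Lemma 1. Otherwise $\eta$ is a non-zero constant or is strictly increasing, so it has at most one zero. In that case

$$\psi(\delta^T,G)\to\frac{\int\chi\ell f}{\int\chi f+\omega}\le\frac{\int\chi\ell\,dF}{\int\chi\,dF}.$$

Applying (10) to $\delta^T$ shows that the right-hand side of (13) is at least $q_1-\mu(r_0-1)$. By Fatou's lemma, the right-hand side of (12) has lower limit at least $q_1$. It does not depend on the estimator, so any positive $c<(q_1-q)/\mu$ will do. □

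At the conventional level, no restriction on the dimension is needed.

**Proposition 3.** *Let $\mathbf Q=\mathbf I$ and $m\ge1$. If $\mathrm{FDR}(\boldsymbol\beta)\le0.05$ for all $\boldsymbol\beta$, then $\mathrm{MSE}(\boldsymbol\beta)\ge1.009\,m$ for some $\boldsymbol\beta$.*

**Proof.** See Appendix C.

## 6. Conclusion

With known noise covariance and standardized coefficients, a pre-test estimator can select individual coefficients, control the FDR and dominate LS. This is possible in every design of large effective dimension when the level is above $q^*$. It is impossible in large orthogonal designs when the level is below $q^*$.

Several questions remain open. Formula (3) characterizes $q^*$, but we have only located it in $(0.104,\,0.15]$, and we have not treated $q=q^*$. The bound $d_0(q)$ comes from a compactness argument and is not explicit. Finally, particular non-orthogonal designs may allow lower levels than orthogonal ones.

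## Appendix A. Proof of Proposition 2

**Monotonicity of $B$.** The normal hazard $h=\varphi/\bar\Phi$ is convex (Sampford, 1953), with $h(0)=h_0=\sqrt{2/\pi}$ and $h'(0)=h_0^2$. Put $u=h_0t$, so that $h\ge h_0(1+u)$. Since $(1/\alpha)'=h/\alpha$, we get

$$1/\alpha\ge e^{u+u^2/2}\ge1+u+u^2,$$

$$(1/\alpha)'\ge h_0\big(1+2u+2u^2+\tfrac53u^3\big)\ge h_0\big(\tfrac1{12}+\tfrac{21}4u\big)>\tfrac{10}3t.$$

The middle step in the last line uses the tangent at $u=\frac12$. Hence $B$ is positive and increasing on $t>0$. This settles $\theta=\infty$.

**A Poisson expansion.** As in Eldar and Chernoi (2008), we write non-central chi-square laws as Poisson mixtures. Let

$$F_k=P(\chi^2_{2k+1}\le t^2)=2\varphi(t)\sum_{j\ge k}\frac{t^{2j+1}}{(2j+1)!!}.$$

The series shows that $F_{k+1}\le t^2F_k/(2k+3)$. For any $b>0$ and $x=\theta^2/2$,

$$b\,p_t(\theta)-D_t(\theta)=e^{-x}\sum_{k\ge0}c_k\frac{x^k}{k!},\qquad c_k=b(1-F_k)-(2k-1)F_k. \tag{14}$$

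Note that $c_0>0$. We treat three ranges of $t$.

**The range $t\le0.4$.** Take $b=B(t)$. The bound on $1/\alpha$ gives $B(t)\ge0.06t$. From $F_1\le h_0t^3/3$ we get $F_1/(1-F_1)\le0.05t$. The quantity $(2k-1)F_k/(1-F_k)$ decreases in $k\ge1$, so all $c_k$ are positive.

**The range $t\ge2.5$.** Again take $b=B(t)$. The product $\alpha B=\frac3{17}(1-\alpha-\frac53t^2\alpha)$ is increasing in this range and exceeds $0.15$ at $t=2.5$. Since $2\varphi(t)\ge t\alpha(t)$,

$$B(1-F_k)\ge0.15\Big(1+\sum_{j<k}\frac{t^{2j+2}}{(2j+1)!!}\Big).$$

The right-hand side exceeds $1,3,5$ for $k=1,2,3$ respectively, and exceeds $t^2$ for $k\ge4$. On the other hand, $(2k-1)F_k\le\min(2k-1,t^2)$ for $k\ge1$. So all $c_k$ are positive.

**The range $0.4\le t\le2.5$.** Here $(2k-1+b)F_k$ decreases in $k\ge3$, because $\frac75\cdot\frac{t^2}9<1$. Thus $c_3>0$ implies $c_k>0$ for all $k\ge3$. For any $x_0>0$, convexity gives

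$$x^k\ge(k-1)x_0^{k-2}x^2-(k-2)x_0^{k-1}x,$$

with equality for $k=1,2$. When $c_3>0$, the series in (14) is therefore at least $c_0-A_1x+A_2x^2$, where

$$A_1=\sum_{k=1}^5\frac{(k-2)x_0^{k-1}c_k}{k!},\qquad A_2=\sum_{k=1}^5\frac{(k-1)x_0^{k-2}c_k}{k!}.$$

Table 1 evaluates these quantities at fifteen pairs $(t_j,b_j)$. Each row requires only $\varphi(t_j)$ and $\bar\Phi(t_j)$, since $F_0=1-\alpha(t)$ and $F_k-F_{k+1}=2\varphi(t)t^{2k+1}/(2k+1)!!$.

*Table 1. The entries for $c_0$, $c_3$ and $A_2$ are lower bounds. Those for $A_1$ are upper bounds.*

| $t_j$ | $b_j$ | $x_0$ | $c_0$ | $c_3$ | $A_1$ | $A_2$ |
|---|---|---|---|---|---|---|
| 0.90 | 0.032 | 3 | 0.643 | 0.018 | 0.287 | 0.061 |
| 1.10 | 0.064 | 3 | 0.746 | 0.016 | 0.479 | 0.081 |
| 1.20 | 0.118 | 2.5 | 0.797 | 0.037 | 0.505 | 0.104 |
| 1.28 | 0.166 | 2.5 | 0.832 | 0.047 | 0.627 | 0.149 |
| 1.36 | 0.221 | 2.5 | 0.864 | 0.052 | 0.752 | 0.190 |
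| 1.44 | 0.294 | 2 | 0.894 | 0.059 | 0.579 | 0.106 |
| 1.52 | 0.391 | 2 | 0.921 | 0.071 | 0.673 | 0.150 |
| 1.60 | 0.517 | 2 | 0.947 | 0.089 | 0.785 | 0.215 |
| 1.70 | 0.680 | 2 | 0.971 | 0.083 | 0.903 | 0.254 |
| 1.80 | 0.953 | 2 | 0.996 | 0.131 | 1.114 | 0.411 |
| 1.90 | 1.326 | 2 | 1.018 | 0.209 | 1.398 | 0.643 |
| 2.00 | 1.834 | 2 | 1.037 | 0.328 | 1.783 | 0.975 |
| 2.20 | 2.525 | 1.5 | 1.042 | 0.113 | 0.928 | 0.267 |
| 2.40 | 4.746 | 1 | 1.061 | 0.536 | 0.623 | 0.311 |
| 2.50 | 8.890 | 1 | 1.097 | 2.096 | 0.881 | 1.633 |

In every row $c_3>0$ and $A_1^2<4c_0A_2$. Hence $D_{t_j}(\theta)<b_jp_{t_j}(\theta)$ for all $\theta$. The $b_j$ were obtained by rounding $B(t_{j-1})$ down, with $t_0=0.4$.

It remains to pass from the grid to $t\in[t_{j-1},t_j]$. We have $D_0=0$, and

$$\partial_tD_t(\theta)=2\varphi(t)e^{-\theta^2/2}\big(\theta t\sinh\theta t-\cosh\theta t\big)$$

changes sign at most once, from negative to positive. So if $D_t(\theta)>0$, then

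$$D_t(\theta)\le D_{t_j}(\theta)<b_jp_{t_j}(\theta)\le B(t)p_t(\theta).$$

If $D_t(\theta)\le0$, the claim is immediate. □

## Appendix B. The lower bound in Theorem 1

Let $G$ put mass $0.47$ at $0$, mass $0.25$ at each of $\pm1.9$, and mass $0.015$ at each of $\pm3.9$. Its second moment is $2.2613$. With $f,\ell,\eta$ as in (11), define

$$R(t)=\int_{|y|>t}f,\qquad M(t)=\int_{|y|>t}|\eta|f,$$

$$\psi(t)=\frac{0.47\,\alpha(t)}{R(t)},\qquad\rho(t)=2.2613-\int_{|y|>t}\eta^2f.$$

The function $\ell$ decreases in $|y|$, and $\eta^2$ increases in $|y|$. Consequently $\psi$ decreases and $\rho$ increases. Moreover, any rule with $\int p_\delta\,dG=R(t)$ has $\psi(\delta,G)\ge\psi(t)$ and $r(\delta,G)\ge\rho(t)$. By (3), it suffices to find $\mu>0$ such that

$$H(t)=\psi(t)+\mu(\rho(t)-1)\ge0.1046\qquad\text{for all }t\ge0.$$

We have the closed forms $R(t)=2\int\bar\Phi(t-\theta)\,dG$ and $M(t)=2\int\theta\,\bar\Phi(t-\theta)\,dG$. For $t<t'$, bounding $\eta^2$ by its chord gives

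$$\rho(t')-\rho(t)\le\big(\eta(t)+\eta(t')\big)\big(M(t)-M(t')\big)-\eta(t)\eta(t')\big(R(t)-R(t')\big).$$

Applying this to consecutive rows, starting from the bottom, produces the last column of Table 2.

*Table 2. The last two columns are lower bounds.*

| $t$ | $\eta(t)$ | $R(t)$ | $M(t)$ | $\psi(t)$ | $\rho(t)$ |
|---|---|---|---|---|---|
| 1.8 | 1.3925 | 0.33321 | 0.62764 | 0.1013 | 1.013 |
| 2.2 | 1.6449 | 0.23279 | 0.47475 | 0.0561 | 1.247 |
| 2.4 | 1.7393 | 0.18997 | 0.40229 | 0.0405 | 1.370 |
| 3.0 | 1.9664 | 0.09358 | 0.22435 | 0.0135 | 1.700 |
| 3.6 | 2.2691 | 0.04097 | 0.11463 | 0 | 1.930 |
| 4.2 | 2.7877 | 0.01684 | 0.05489 | 0 | 2.079 |
| 4.8 | 3.3557 | 0.00646 | 0.02331 | 0 | 2.176 |
| $\infty$ | 3.9 | 0 | 0 | 0 | 2.2613 |

Put $\zeta=2f/R$ and $k=(\ell-\psi)/(R\eta^2)>0$. Then $\psi'=-\zeta(\ell-\psi)$ and $H'=2f\eta^2(\mu-k)$. We take $\mu=k(1.8)$. Since $\ell(1.8)=0.2706\ldots$, we have $\mu>0.26$.

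We claim that $k$ decreases on $(0,2.2]$. First, $\ell'=-\ell\eta$. Next, $\theta^2\ge1.9\,\theta$ on the support of $G$, so the posterior variance satisfies $\eta'\ge1.9\eta-\eta^2$. Hence

$$(\log k)'=2\zeta-\frac{\ell\eta}{\ell-\psi}-\frac{2\eta'}\eta\le2\zeta+\eta-3.8. \tag{15}$$

Direct evaluation gives $\eta(1.07)>0.74$. Together with $\eta(1.8)>1.39$ and monotonicity, this shows that $t-\eta(t)\le1.07$ on $[0,2.2]$.

Now $\zeta'=\zeta(\zeta-t+\eta)$. If $\zeta$ exceeded $1.07$ anywhere on $[0,2.2]$, it would increase from there up to $2.2$. But $\zeta(2.2)<0.98$. So $\zeta\le1.07$ on this interval, and (15) is at most $2.14+1.645-3.8<0$. This proves the claim.

On $[0,2.2]$, the minimum of $H$ is therefore

$$H(1.8)\ge0.1013+0.26\times0.013>0.1046.$$

On the remaining ranges, the monotonicity of $\psi$ and $\rho$ gives

$$H\ge\begin{cases}0.0405+0.26\times0.247,&2.2\le t\le2.4,\\0.0135+0.26\times0.370,&2.4\le t\le3,\\0.26\times0.700,&t\ge3.\end{cases}$$

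Each of these exceeds $0.1046$. □

## Appendix C. Proof of Proposition 3

Let $G$ be supported on the even integers, with weights proportional to $e^{-\theta^2/18}$. Define $f$ and $\eta$ by (11), and let $r_0$ be the Bayes risk. Draw the $\beta_i$ independently from $G$.

The FDP is at least the number of false discoveries divided by $m$. Minimizing the posterior cost in each coordinate therefore gives

$$E\,\mathrm{FDR}(\boldsymbol\beta)+\frac13\Big(\frac{E\,\mathrm{MSE}(\boldsymbol\beta)}m-1\Big)\ge\frac{r_0-1}3+\int\min\Big(G\{0\}\varphi,\ \frac{\eta^2f}3\Big). \tag{16}$$

By Poisson summation, $G\{0\}>0.265$ and $\int\theta^2dG>8.999$. Also, up to a constant factor within $10^{-15}$ of one,

$$f(y)=\frac{e^{-y^2/20}}{\sqrt{20\pi}}\Big(1+2\sum_{n\ge1}e^{-0.45\pi^2n^2}\cos(0.9\pi ny)\Big).$$

Here $e^{-0.45\pi^2}<0.0118$. Since $\eta=y+f'/f$, it follows that $|\eta(y)-0.9y|<0.07$ everywhere. It also follows that $f>0.113$ on $[-1.3,1.3]$. Comparing $\eta$ with the linear estimate $0.9y$ gives

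$$r_0\ge0.81+0.01\times8.999-0.07^2>0.895.$$

Next,

$$\frac{0.112\times1.1^2}3<0.265\,\varphi(1.3)<\frac{0.113\times1.1^2}3,$$

and $\eta^2f/\varphi$ increases in $|y|$. So the integrand in (16) is at least $0.265\,\varphi(y)$ for $|y|\ge1.3$. For $|y|<1.3$ it is at least $0.112\,(0.9|y|-0.07)_+^2/3$.

These two ranges contribute more than $0.0513$ and $0.0368$ respectively. The right-hand side of (16) thus exceeds $0.0881-0.035=0.0531$. If the FDR is at most $0.05$, the average MSE exceeds $1.009\,m$. □
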